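\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\gC}{\mathcal{C}}
\newcommand{\gM}{\mathcal{M}}
\newcommand{\Stab}{\mathrm{Stab}}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\wh}[1]{\widehat{#1}}

\title{Decomposition of Equivariant Maps without Stabilizers:\\ The Exact Loss of Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sannai, Takai and Cordonnier describe a $G$-equivariant map by maps that are invariant under stabilizer subgroups of $G$. These are exactly as smooth as the map they describe. We ask what is lost if only invariants of the whole group may be used, and we answer for every compact Lie group and every H\"older exponent. Suppose that the input space contains a nonzero fixed vector, such as a constant signal. Then all equivariant maps of class $\gC^\alpha$ can be rebuilt, by a smooth equivariant decoder, from $G$-invariant functions of class $\gC^s$ if and only if $\alpha\ge s+d_s$. The loss $d_s$ is an integer determined by the polynomial equivariant maps. It is at most the degree $\beta$ in which they are generated, and it equals $\beta$ when $s>\beta-1$. This is a sharp form of the Malgrange--Po\'enaru theorem for finite smoothness. Sets of $n$ elements lose $n-1$ derivatives, and graphs on $n\ge5$ nodes lose at least $n(n-2)/8$. Cyclic shifts of order $n$ lose exactly $\min\{n-1,\lceil (n+s)/2\rceil-1\}$, so the loss can depend on $s$. Finally, we show that the loss forces large Lipschitz constants on invariant ReLU networks.
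\end{abstract}

\section{Introduction}

Many learning tasks on sets, graphs and images come with a group of symmetries $G$. Invariant models, whose output ignores the action of $G$, are usually easier to design than equivariant models, whose output follows it. It is therefore common to assemble equivariant models from invariant ones.

\citet{stc} give a general way to do so. If $G$ permutes the output coordinates, an equivariant map $F$ amounts to one map $F(\cdot)(y)$ for each orbit of coordinates, and this map is invariant under the stabilizer of $y$. Their correspondence preserves H\"older regularity, which lets them pass from approximation rates for invariant maps to rates for equivariant maps. However, it requires invariant models for subgroups of $G$, and it changes the action on the hidden layers.

This raises a question: \emph{are the stabilizers needed, and what exactly is lost if they are replaced by larger subgroups, or by $G$ itself?}

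For infinitely differentiable maps nothing is lost. By a theorem of Malgrange \citep{poenaru}, every smooth equivariant map has the form
\begin{equation}\label{eq:dec}
F(x)=\sum_{j=1}^m f_j(x)P_j(x),
\end{equation}
where the $P_j$ are fixed polynomial equivariant maps and the $f_j$ are smooth $G$-invariant functions. But approximation rates are governed by finite smoothness, and there the $f_j$ can be much rougher than $F$.

Our main result, Theorem~\ref{thm:main}, determines how much rougher. The loss is additive, it is always a whole number of derivatives, and no smooth decoder does better than~\eqref{eq:dec}. At high regularity the loss is the degree $\beta$ in which the polynomial equivariant maps are generated: for $\alpha>2\beta-1$ and $\beta\ge1$, maps of class $\gC^\alpha$ have coefficients of class $\gC^{\alpha-\beta}$, and in general no better. At low regularity some generators can become redundant, and the loss is then smaller. As a result, there are intervals of $\alpha$ on which a smoother target does not give smoother coefficients.

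\subsection{Contributions}

\begin{itemize}
\item We find the exact threshold $\alpha\ge s+d_s$ for every compact Lie group and every real $s>0$, including the endpoint (Theorem~\ref{thm:main}). The coefficients are produced by a bounded linear operator (Theorem~\ref{thm:construction}). For a faithful action of a finite group, no subgroup larger than the stabilizer avoids a loss (Corollary~\ref{cor:maximal}).
\item We compute the loss for all $s$ along the stabilizer chain of $S_n$ and for cyclic groups. We show that the largest loss among subgroups of $S_n$ acting on $\RR^n$ is $\binom n2-1$, and that the loss for graphs is at least quadratic in the number of nodes (Section~\ref{sec:cases}).
\item We study the approximation of Lipschitz maps by~\eqref{eq:dec} when the $f_j$ are ReLU networks. For $S_n$, accuracy $\varepsilon$ requires Lipschitz norms of exact order $\varepsilon^{-(n-1)}$. With stabilizer-invariant networks, bounded norms suffice (Theorem~\ref{thm:relu}).
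\end{itemize}

\subsection{Related work}

\paragraph{Equivariant models from invariant ones}
Models of the form~\eqref{eq:dec} appear in \citet{yarotsky}, \citet{villar} and \citet{bsv}, where they are justified for polynomial or smooth targets, or by density. The decomposition by stabilizers is Theorem~1 of \citet{stc}, and it is the only result of that paper that we use. \citet{siegel} obtain parameter counts for several equivariant architectures on H\"older classes of exponent at most one. These works do not determine the regularity of the coefficients in~\eqref{eq:dec}.

\paragraph{Symmetries and finite smoothness}
The closest earlier results come from continuum mechanics. An isotropic function of a symmetric $3\times3$ matrix $A$ can be written as $f_0I+f_1A+f_2A^2$. \citet{serrin}, \citet{man} and \citet{scheidler} found how smooth the function must be for the $f_j$ to be continuous or differentiable. In that example the generators are generically independent, so the coefficients are unique and given by explicit formulas. For most groups the generators satisfy relations, and the coefficients have to be chosen.

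A related problem is to write an invariant function as a function of generating invariant polynomials. \citet{schwarz} solved it for smooth functions. \citet{rumberger} treated finite smoothness for compact groups, \citet{barbancon} gave the sharp result for reflection groups, and \citet{rainer} treated Denjoy--Carleman classes, including equivariant maps. In that problem the order of differentiability is \emph{divided} by a constant, so this route to~\eqref{eq:dec} gives a multiplicative loss. To our knowledge, neither an additive bound nor the exact loss was known for general groups, even finite ones.

\paragraph{Division problems and degree bounds}
The integer $d_s$ is defined by the solvability in $\gC^s$ of finitely many linear systems with polynomial coefficients. Such systems are studied by \citet{brenner}, \citet{fk} and \citet{fl}. The lower bound $\delta$ introduced below is a pointwise relative of the generic spanning degree of \citet{bsd}. Our construction combines induction over slices, a standard method for compact group actions, with the extension method of \citet{whitney}. The computation for cyclic groups uses a theorem of \citet{sc} on zero-sum sequences.

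\section{Preliminaries}\label{sec:prelim}

Throughout, $G$ is a compact Lie group, possibly finite, acting orthogonally on finite-dimensional real spaces $E$ and $U$. Let $E_0$ be the space of fixed vectors of $E$ and $E_1$ its orthogonal complement. We write $x=(u,v)\in E_0\oplus E_1$. The open ball with center $x$ and radius $r$ is $B(x,r)$, and $B_r=B(0,r)$. ``Smooth'' means infinitely differentiable.

\begin{example}\label{ex:stc}
The setting of \citet{stc} is $E=V^X$ and $U=W^Y$. We take $X,Y$ to be nonempty finite $G$-sets and $V,W$ to be nonzero Euclidean spaces. Constant signals are fixed, so $E_0\ne0$. Let the $y_i$ represent the orbits of $Y$. Their Theorem~1 says that $\Phi(F)=(F(\cdot)(y_i))_i$ is a bijection from equivariant maps to tuples of $\Stab_G(y_i)$-invariant maps. Its inverse $\Psi$ is determined by $F(x)(\sigma^{-1}y_i)=F(\sigma x)(y_i)$. Both maps preserve regularity and polynomial degree, and both commute with multiplication by $G$-invariant functions.
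\end{example}

For $s>0$ we always write $k=\lceil s\rceil-1$. For an open convex set $\Omega$ put
\[
[f]_{s,\Omega}=\sup_{x\ne x'\in\Omega}\frac{|D^kf(x)-D^kf(x')|}{|x-x'|^{s-k}},\qquad
\|f\|_{s,\Omega}=\sum_{i\le k}\sup_\Omega|D^if|+[f]_{s,\Omega}.
\]
A $C^k$ map is of class $\gC^s$ if this norm is locally finite. In particular, \emph{$\gC^1$ means locally Lipschitz}, so it contains the ReLU networks. Appendix~\ref{app:holder} collects the elementary facts about these classes that we use.

A \emph{covariant} is a polynomial equivariant map $E\to U$. We assume that a nonzero one exists. The covariants form a finitely generated module over the invariant polynomials. We fix homogeneous generators $P_1,\dots,P_m$, of degrees $b_1,\dots,b_m$. Polynomials in $u$ are invariant, so we can and do take the $P_j$ to depend only on $v$. We use two classical theorems.

\begin{itemize}
\item \emph{Malgrange--Po\'enaru} \citep{poenaru}. Every smooth equivariant map $E\to U$ has the form~\eqref{eq:dec} with smooth invariant $f_j$.
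\item \emph{Slice theorem} \citep[Chapter~VI]{bredon}. Let $H=\Stab_G(x)$, and let $N$ be the orthogonal complement of the tangent space to $Gx$ at $x$. For a small ball $B\subset N$ about $0$, the map $[\sigma,w]\mapsto\sigma(x+w)$ is a diffeomorphism from $G\times_HB$ onto an open neighborhood of $Gx$.
\end{itemize}

\begin{defn}
An equivariant map $F\colon E\to U$ is \emph{$s$-decomposable} if $F(x)=\Theta(x,f(x))$ for some $G$-invariant map $f\colon E\to\RR^q$ of class $\gC^s$ and some smooth map $\Theta\colon E\times\RR^q\to U$ that is equivariant in its first argument.
\end{defn}

Both $q$ and the decoder $\Theta$ may depend on $F$. This freedom turns out to be of no use.

\begin{lemma}\label{lem:decoder}
For an equivariant map $F$, the following are equivalent:
\begin{enumerate}
\item[(a)] $F$ is $s$-decomposable;
\item[(b)] \eqref{eq:dec} holds with invariant $f_j\in\gC^s$;
\item[(c)] \eqref{eq:dec} holds with arbitrary $f_j\in\gC^s$.
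\end{enumerate}
\end{lemma}

\begin{proof}
Clearly (b) implies (a) and (c). The $P_j$ also generate the covariants on $E\oplus\RR^q$. Given (a), we therefore have $\Theta(x,t)=\sum_ja_j(x,t)P_j(x)$ with smooth invariant $a_j$, and $f_j(x)=a_j(x,f(x))$ gives (b). Given (c), we have $F(x)=\sigma^{-1}F(\sigma x)=\sum_jf_j(\sigma x)P_j(x)$. Averaging over $\sigma\in G$ gives (b).
\end{proof}

\begin{defn}\label{def:degrees}
We define three nonnegative integers.
\begin{itemize}
\item $\beta$ is the least $d$ such that the covariants of degree at most $d$ generate all covariants.
\item $d_s$ is the least $d$ such that, near $0$, every covariant is a combination of covariants of degree at most $d$ with coefficients in $\gC^s$.
\item $\delta$ is the least $d$ such that, at every $x\in E$, the values of the covariants of degree at most $d$ span the values of all covariants.
\end{itemize}
\end{defn}

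In each case it is enough to express the finitely many $P_i$ through the $P_j$ with $b_j\le d$. For a direct sum of output spaces, each integer is the maximum of its values on the summands. If $G$ is finite, the values of covariants at $x$ are exactly the vectors $\xi$ fixed by $\Stab_G(x)$: interpolate $\sigma x\mapsto\sigma\xi$ by a polynomial map and average it over $G$.

\section{Decomposition via $G$-invariant maps and loss of smoothness}

\subsection{Warm up example with $\ZZ_3$}\label{sec:warmup}

Let $\ZZ_3$ shift the coordinates of $\RR^3$. In Fourier coordinates $(u,z)\in\RR\oplus\CC$, the shift multiplies $z$ by $\zeta=e^{2\pi i/3}$. The nontrivial part of an equivariant map $\RR^3\to\RR^3$ is a complex function with $F(u,\zeta z)=\zeta F(u,z)$, and~\eqref{eq:dec} becomes
\[
F=f_1\,z+f_2\,\bar z^2 .
\]
The invariant function $\bar z^2/z$ is Lipschitz. So for $s\le1$ the second generator is redundant. We may take $f_1=F/z$, and we expect to lose one derivative.

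On the other hand, $\bar z^2/z$ is not differentiable at $0$. For $s>1$, comparing terms of order two in $z$ forces $f_2(u,0)=\frac12\partial_{\bar z}^2F(u,0)$. This is a function of the fixed variable $u$, and we expect it to have two derivatives fewer than $F$.

Thus the threshold should be $\alpha\ge s+1$ for $s\le1$, and $\alpha\ge s+2$ for $s>1$. In particular, the coefficients should be no better than Lipschitz on the whole range $2\le\alpha\le3$. The general theorem confirms this.

\subsection{The exact loss of smoothness}

We first record that covariants have global decompositions whose coefficients vanish to the expected order.

\begin{lemma}\label{lem:poly}
Let $d\ge d_s$ be an integer and $J=\{j\mid b_j\le d\}$. Let $P$ be a homogeneous covariant of degree $b$ that depends only on $v$. There is $f^P\colon E_1\to\RR^J$ of class $\gC^s$ such that $P=\sum_{j\in J}f^P_jP_j$ everywhere, and $D^if^P(0)=0$ whenever $i\le k$ and $i<b-d$.
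\end{lemma}

\begin{proof}
Setting $u=0$ in Definition~\ref{def:degrees} gives a solution $g$ of $P=\sum_{j\in J}g_jP_j$ near $0\in E_1$. By homogeneity, $(t^{b_j-b}g_j(tv))_j$ is also a solution for every $t>0$. So there are solutions on all balls, and a partition of unity gives a solution on $E_1$. We call it $g$ again.

Choose distinct $t_0,\dots,t_b>0$. Since a Vandermonde matrix is invertible, there are numbers $c_l$ with $\sum_lc_l=1$ and $\sum_lc_lt_l^{-e}=0$ for $1\le e\le b$. Then $f^P_j(v)=\sum_lc_lt_l^{b_j-b}g_j(t_lv)$ is a solution. Moreover, $D^if_j^P(0)=\sum_lc_lt_l^{i+b_j-b}D^ig_j(0)$ vanishes for $i<b-b_j$, and $b-d\le b-b_j$.
\end{proof}

\begin{theorem}\label{thm:main}
Assume that $E_0\neq0$, and let $\alpha,s>0$. Every equivariant map of class $\gC^\alpha$ is $s$-decomposable if and only if
\[
\alpha\ge s+d_s .
\]
Moreover, $d_s$ is nondecreasing in $s$, satisfies $\delta\le d_s\le\beta$, and equals $\beta$ for $s>\beta-1$.
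\end{theorem}

\begin{proof}
Sufficiency is Theorem~\ref{thm:construction} below. We prove the other claims here.

\emph{Necessity.} Put $b=d_s$ and suppose that $\alpha<s+b$. After increasing $\alpha$, we may assume $b<\alpha<s+b$. Let $\mathcal O$ be the ring of germs of $\gC^s$ functions at $0\in E_1$. It is a local ring, whose maximal ideal $\mathfrak m$ consists of the germs vanishing at $0$. Put
\[
\gM=\sum_j\mathcal OP_j=\sum_{b_j\le b}\mathcal OP_j,\qquad \gM'=\sum_{b_j<b}\mathcal OP_j .
\]
The definition of $d_s$ gives $\gM'\ne\gM$. By Nakayama's lemma, $\gM'+\mathfrak m\gM\ne\gM$. Let $\theta$ be a nonzero real linear form on $\gM$ that vanishes on $\gM'+\mathfrak m\gM$. Then
\begin{equation}\label{eq:theta}
\theta(fQ)=f(0)\theta(Q)\qquad(f\in\mathcal O,\ Q\in\gM).
\end{equation}
Hence, after scaling, $\theta(P)=1$ for some generator $P$ of degree $b$.

Take a unit vector $e\in E_0$. Choose a smooth function $\phi(u,v)=\phi_0(u)\phi_1(v)$ supported in $B(e,1/4)$, where $\phi_0(e)=1$ and $\phi_1$ is radial and equal to $1$ near $0$. Define
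\[
F(x)=\sum_{l\ge0}4^{-l\alpha}(\phi P)(4^lx)=\sum_{l\ge0}4^{-l(\alpha-b)}\phi(4^lx)\,P(x).
\]
This map is equivariant. The terms have disjoint supports, so $|D^iF(x)|\le C_i|x|^{\alpha-i}$ for all $i$ and all $x\neq0$. By Lemma~\ref{lem:removal}(b), $F\in\gC^\alpha$.

For $t>0$, the germ of $F(te,\cdot)$ at $v=0$ is $a(t)P$, where $a(t)=\sum_l4^{-l(\alpha-b)}\phi_0(4^lte)$. Suppose that $F=\sum_jf_jP_j$ with $f_j\in\gC^s$. Applying~\eqref{eq:theta} to this germ gives
\[
a(t)=\sum_jf_j(te,0)\,\theta(P_j).
\]
So $a$ extends to a $\gC^s$ function near $t=0$. It vanishes on intervals that accumulate at $0$, so its derivatives of order at most $k$ vanish at $0$. Hence $|a(t)|\le Ct^s$. This contradicts $a(4^{-l})=4^{-l(\alpha-b)}$, because $\alpha-b<s$. By Lemma~\ref{lem:decoder}, $F$ is not $s$-decomposable.

\emph{The values of $d_s$.} Monotonicity and $d_s\le\beta$ are clear, and Lemma~\ref{lem:poly} gives $\delta\le d_s$. Suppose that $s>\beta-1$ and $d_s<\beta$. Let $P$ be a homogeneous covariant of degree $\beta$. Near $0$ we have $P=\sum_{b_j<\beta}f_jP_j$, where the $f_j\in\gC^s$ are invariant after averaging. Let $\pi$ be the orthogonal projection of $U$ whose kernel is the space of fixed vectors. It kills the constant covariants, so
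\[
\pi P=\sum_{1\le b_j<\beta}f_j\,\pi P_j .
\]
In this sum $\beta-b_j\le\beta-1\le k$. We may therefore compare Taylor terms of degree $\beta$. This replaces each $f_j$ by its homogeneous Taylor term of degree $\beta-b_j$, which is an invariant polynomial. Also, $P-\pi P$ is a combination of constant covariants with invariant polynomial coefficients. So every such $P$ lies in the module generated in degrees less than $\beta$, which contradicts the definition of $\beta$.
\end{proof}

The theorem also measures the cost of enlarging a stabilizer only part of the way. Let $K\subset H$ be subgroups of a finite group $G$, and let $E=V^X$. By Example~\ref{ex:stc}, a $K$-invariant function is the same thing as an $H$-equivariant map $E\to\RR^{H/K}$. Write $d_s(H,K)$ for the loss attached to this output space. Theorem~\ref{thm:main} then says that all $K$-invariant functions of class $\gC^\alpha$ are combinations of $K$-invariant polynomials with $H$-invariant coefficients of class $\gC^s$ if and only if $\alpha\ge s+d_s(H,K)$.

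\begin{corollary}\label{cor:maximal}
If $G$ acts faithfully on $X$, then $d_s(H,K)=0$ if and only if $H=K$.
\end{corollary}

\begin{proof}
If $H=K$, then $\beta=0$. Otherwise take $x$ with trivial stabilizer. The values of covariants at $x$ fill $\RR^{H/K}$, while the constant covariants span a line. Hence $\delta\ge1$.
\end{proof}

\subsection{Construction of the invariant coefficients}

The next result does not assume $E_0\ne0$.

\begin{theorem}\label{thm:construction}
Let $d\ge d_s$ be an integer, $\alpha=s+d$ and $J=\{j\mid b_j\le d\}$. For every $R>0$ there is a linear map that sends each equivariant $F\in\gC^\alpha$ to invariant functions $(f_j)_{j\in J}$ on $B_R$ such that
\[
F=\sum_{j\in J}f_jP_j\ \text{ on }B_R,\qquad \|f\|_{s,B_R}\le C\|F\|_{\alpha,B_{R+1}},
\]
with $C$ independent of $F$. In particular, $F$ is $s$-decomposable.
\end{theorem}

\begin{proof}
Call $x\in E$ \emph{good} if there are a ball $\Omega\ni x$ and a linear map $F\mapsto(f_j)_{j\in J}$, defined on the equivariant maps with $\|F\|_{\alpha,E}<\infty$, such that $F=\sum_{j\in J}f_jP_j$ on $\Omega$ and $\|f\|_{s,\Omega}\le C\|F\|_{\alpha,E}$. We do not require the $f_j$ to be invariant.

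It suffices to show that every point is good. Indeed, we can then multiply $F$ by a radial cutoff, patch the local solutions by a partition of unity, and average as in Lemma~\ref{lem:decoder}. Patching the solutions on all balls gives the last assertion.

We argue by induction on the pair (dimension of $G$, number of components of $G$), ordered lexicographically, for all $E$ at once. Every proper closed subgroup is smaller in this order. If $E_1=0$, the values of $F$ are fixed vectors, these are spanned by the constant $P_j$, and the claim is clear. This covers the trivial group. From now on $E_1\ne0$.

\medskip\noindent\emph{Step 1: points outside $E_0$ are good.}
Let $x\notin E_0$, and let $H\ne G$ and $N$ be as in the slice theorem. Let $Q\colon N\to U$ be an $H$-covariant, and let $\chi$ be a radial cutoff on $N$ with small support, equal to $1$ near $0$. The formula $\sigma(x+w)\mapsto\chi(w)\,\sigma Q(w)$, extended by zero, defines a smooth $G$-equivariant map on $E$. By the Malgrange--Po\'enaru theorem it is a smooth combination of the $P_j$. By Lemma~\ref{lem:poly} it is then a $\gC^s$ combination of the $P_j$ with $j\in J$. Therefore
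\begin{equation}\label{eq:slice}
Q(w)=\sum_{j\in J}g^Q_j(w)P_j(x+w)\quad\text{near }0\in N,\qquad g_j^Q\in\gC^s .
\end{equation}
The maps $w\mapsto P_j(x+w)$, for $j\in J$, are $H$-covariants of degree at most $d$. So the integer $d_s$ attached to $(H,N,U)$ is at most $d$, and the induction hypothesis applies with the same $d$ and $\alpha$.

It expresses the $H$-equivariant map $w\mapsto F(x+w)$ through finitely many fixed $H$-covariants. Substituting~\eqref{eq:slice} for each of them gives $F(x+w)=\sum_{j\in J}h_j(w)P_j(x+w)$ on a fixed small ball, where $h\in\gC^s$ depends linearly and boundedly on $F$.

The map $(\sigma,w)\mapsto\sigma(x+w)$ is a submersion at $(1,0)$. So near $x$ we can write $x'=\sigma(x')(x+w(x'))$ with smooth maps $\sigma$ and $w$, where $w(x)=0$. Equivariance gives $F(x')=\sum_{j\in J}h_j(w(x'))P_j(x')$. Hence $x$ is good.

\medskip\noindent\emph{Step 2: a partition of unity.}
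Translations by $E_0$ commute with $G$ and leave the $P_j$ unchanged. So it remains to show that $0$ is good. Fix a lattice $\Gamma\subset E_0$ and a smooth compactly supported function $\rho$ with $\sum_{p\in\Gamma}\rho(u-p)=1$. (If $E_0=0$, take $\rho=1$.) Fix a smooth function $\eta$ supported in $\{1/2\le|v|\le2\}$ with $\sum_{l\ge0}\eta(2^lv)=1$ for $0<|v|\le1$. Put $\psi(u,v)=\rho(u)\eta(v)$, and fix $R_0\ge3$ with $\operatorname{supp}\psi\subset B_{R_0-1}$. The functions
\[
\psi_{p,r}(x)=\psi\big((x-p)/r\big),\qquad r\in\{1,\tfrac12,\tfrac14,\dots\},\quad p\in r\Gamma,
\]
form a locally finite partition of unity on $\{0<|v|<1\}$.

The support of $\psi$ is compact and consists of good points. So there is a linear operator $S$ on equivariant $\gC^\alpha$ maps such that
\begin{equation}\label{eq:S}
\sum_{j\in J}S_j(F)P_j=\psi F,\qquad \operatorname{supp}S(F)\subset\operatorname{supp}\psi,\qquad \|S(F)\|_{s,E}\le C\|F\|_{\alpha,B_{R_0}} .
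\end{equation}

\medskip\noindent\emph{Step 3: decomposition of polynomials.}
Fix a homogeneous basis $\mathcal B$ of the covariants of degree less than $\alpha$ that depend only on $v$. Every covariant $T$ of degree less than $\alpha$ is uniquely a sum $\sum_{P\in\mathcal B}a_P(u)P(v)$ with polynomials $a_P$. Using Lemma~\ref{lem:poly}, define the linear operator
\[
LT=\sum_{P\in\mathcal B}a_P(u)f^P(v),\qquad\text{so that}\qquad\sum_{j\in J}(LT)_jP_j=T .
\]
We claim that, for $p\in E_0$ and $0<r\le1$,
\begin{equation}\label{eq:L}
\big\|r^{-s}(LT)(p+r\,\cdot)\big\|_{s,B_{R_0}}\le C\max_{i<\alpha}r^{i-\alpha}|D^iT(p)| .
\end{equation}
Write $r^{-\alpha}T(p+rx)=\sum_{\gamma,P}c_{\gamma,P}\,u^\gamma P(v)$. The numbers $|c_{\gamma,P}|$ are bounded by the right side of~\eqref{eq:L}, and
\[
r^{-s}(LT)(p+rx)=\sum_{\gamma,P}c_{\gamma,P}\,u^\gamma\,r^{d-\deg P}f^P(rv).
\]
So it is enough to show $\|f^P(r\,\cdot)\|_{s,B_{R_0}}\le Cr^e$, where $e=\deg P-d$. Since $\deg P<s+d$, we have $e\le k$. The seminorm is $O(r^s)$. The derivatives of order $i\ge e$ are $O(r^i)$. Those of order $i<e$ are $O(r^i\,r^{e-i})$, because the derivatives of $f^P$ of order less than $e$ vanish at $0$. This proves~\eqref{eq:L}.

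\medskip\noindent\emph{Step 4: gluing.}
For $p\in E_0$, let $T_p$ be the Taylor polynomial of $F$ at $p$ of degree $\lceil\alpha\rceil-1$. It is a covariant, because $G$ fixes $p$. Define
\[
F^{p,r}(x)=r^{-\alpha}(F-T_p)(p+rx),\qquad g_j^{p,r}(x)=r^{\alpha-b_j}S_j(F^{p,r})\big((x-p)/r\big).
\]
Since $P_j(x)=r^{b_j}P_j((x-p)/r)$, identity~\eqref{eq:S} gives $\sum_{j\in J}g_j^{p,r}P_j=\psi_{p,r}(F-T_p)$. Hence
\[
f=\sum_{p,r}\big(\psi_{p,r}\,LT_p+g^{p,r}\big)
\]
satisfies $\sum_{j\in J}f_jP_j=F$ on $\{0<|v|<1\}$, and it is linear in $F$.

To estimate $f$, assume $\|F\|_{\alpha,E}\le1$. Taylor's formula gives $\|F^{p,r}\|_{\alpha,B_{R_0}}\le C$. Since $\alpha-b_j\ge s$ for $j\in J$, we get
\begin{equation}\label{eq:g}
\|r^{-s}g^{p,r}(p+r\,\cdot)\|_{s,E}\le C .
\end{equation}
Taylor's formula also gives
\begin{equation}\label{eq:TT}
|D^i(T_p-T_{p'})(p)|=|D^i(F-T_{p'})(p)|\le C|p-p'|^{\alpha-i}\qquad(i<\alpha).
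\end{equation}

Let $x=(u,v)\in B_{1/2}$ with $t=|v|>0$. On $B(x,t/2)$ we have
\[
f-LT_u=\sum_{p,r}\big(\psi_{p,r}\,L(T_p-T_u)+g^{p,r}\big).
\]
The pairs that contribute there satisfy $t/4\le r\le3t$ and $|p-u|\le Cr$, so their number is bounded. Applying \eqref{eq:L}, \eqref{eq:g} and~\eqref{eq:TT} to each term gives
\begin{equation}\label{eq:local}
|D^i(f-LT_u)(x)|\le Ct^{s-i}\quad(i\le k),\qquad [f-LT_u]_{s,B(x,t/2)}\le C .
\end{equation}
Also $\|LT_u\|_{s,B_1}\le C$, since $T_u$ stays in a bounded set of polynomials. In particular, the derivatives $D^if$ with $i\le k$ are bounded on $B_{1/2}\setminus E_0$.

Let $x'=(u',v')$ be another point of this set, and put $h=|x-x'|<1$. We show that
\begin{equation}\label{eq:holder}
|D^if(x)-D^if(x')|\le Ch^{s-k}\qquad(i\le k).
\end{equation}
We may assume $|v'|\le t$. If $h<t/2$, then \eqref{eq:holder} follows from~\eqref{eq:local} and the bound on $LT_u$ when $i=k$, and from the mean value theorem when $i<k$. If $h\ge t/2$, write $D^if(x)-D^if(x')$ as
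\[
D^i(f-LT_u)(x)+\big[D^iLT_u(x)-D^iLT_u(x')\big]+D^iL(T_u-T_{u'})(x')+D^i(LT_{u'}-f)(x').
\]
The first and last terms are $O(h^{s-i})$ by~\eqref{eq:local}. The second is $O(h^{s-k})$. For the third, note that $|u-u'|\le h$ and $|x'-u'|\le2h$. It is therefore $O(h^{s-i})$, by~\eqref{eq:TT} and by~\eqref{eq:L} with $p=u'$ and $r=h$. This proves~\eqref{eq:holder}.

By Lemma~\ref{lem:removal}(a), $f$ extends across $E_0$ with $\|f\|_{s,B_{1/2}}\le C$. The identity $\sum_{j\in J}f_jP_j=F$ extends by continuity. Hence $0$ is good.
\end{proof}

\begin{remark}
The hypothesis $E_0\ne0$ is needed for the necessity part of Theorem~\ref{thm:main}. Remove the variable $u$ in Section~\ref{sec:warmup}, and let $F\in\gC^{s+1}$. Its Taylor polynomial $T_0$ has polynomial coefficients in~\eqref{eq:dec}, and $(F-T_0)/z\in\gC^s$ by Lemma~\ref{lem:removal}(b). So one extra derivative suffices for every $s$, although $\beta=2$.
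\end{remark}

\section{The loss in specific cases}\label{sec:cases}

\subsection{Sets and the stabilizer chain of $S_n$}

Let $S_n$ act on $E=V^n$. Let $H_a$ be the subgroup that fixes each of $1,\dots,a$, so that $H_0=S_n$.

\begin{prop}\label{prop:sets}
For $0\le a\le c\le n$ and all $s>0$,
\[
d_s(H_a,H_c)=\sum_{i=a+1}^c(n-i),
\]
and $\delta$ and $\beta$ have the same value. In particular, the loss for $S_n$-equivariant maps $V^n\to W^n$ is $n-1$.
\end{prop}

\begin{proof}
Call the sum $\kappa$. The algebra $\RR[E]^{H_i}$ is generated by the coordinates of $x_1,\dots,x_i$ and the power sums $\sum_{j>i}x_j^\gamma$ \citep{weyl}. So it is generated over $\RR[E]^{H_{i-1}}$ by the coordinates of $x_i$. For a linear form $\ell$ on $V$, the element $\ell(x_i)$ is a root of $\prod_{j\ge i}(t-\ell(x_j))$. This polynomial in $t$ is monic of degree $n-i+1$, and its coefficients are $H_{i-1}$-invariant. The powers $\ell^{n-i+1}$ span the forms of that degree. Hence the monomials in $x_i$ of degree at most $n-i$ generate $\RR[E]^{H_i}$ as a module over $\RR[E]^{H_{i-1}}$. Multiplying these generators for $a<i\le c$ gives $\beta\le\kappa$.

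For the lower bound, restrict $x_1,\dots,x_n$ to a line of $V$ and regard them as real variables. Put $\Delta_a=\prod_{a<i<j}(x_i-x_j)$. The polynomial $w=\Delta_a/\Delta_c$ is $H_c$-invariant and has degree $\kappa$. For an $H_c$-invariant polynomial $p$ and a point $x$ with distinct coordinates,
\[
\sum_{\sigma\in H_a}\frac{p(\sigma x)}{w(\sigma x)}=\frac1{\Delta_a(x)}\sum_{\sigma\in H_a}\operatorname{sgn}(\sigma)\,(p\Delta_c)(\sigma x).
\]
The left side is a linear form in the vector $\Psi(p)(x)$, and it is nonzero for $p=w$. It vanishes when $\deg p<\kappa$, because the sum on the right is then alternating of degree less than $\deg\Delta_a$. Hence $\delta\ge\kappa$.
\end{proof}

\subsection{Subgroups of $S_n$}

\begin{prop}
Let $n\ge3$ and let $G\subset S_n$ act on $E=U=\RR^n$. Then $d_s\le\binom n2-1$. For the alternating group $A_n$, we have $d_s\ge\binom{n-1}2$ for all $s$, and $d_s=\binom n2-1$ for $s>\binom n2-2$.
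\end{prop}

\begin{proof}
Put $\kappa=\binom n2$. For $G=S_n$, use Proposition~\ref{prop:sets}. Otherwise, let $I$ be the ideal of $\RR[x]$ generated by the symmetric polynomials without constant term. The algebra $\RR[x]/I$ carries the regular representation of $S_n$, and it is a Poincar\'e duality algebra with top degree $\kappa$ \citep{kane}. Its $G$-fixed part has dimension $[S_n:G]>1$, so some homogeneous $G$-invariant of positive degree has a nonzero class. By duality, the multiples of this class fill the top degree. The graded Nakayama lemma now shows that $\RR[x]$, and hence $\RR[x]\otimes U$, is generated over $\RR[x]^G$ in degrees at most $\kappa-1$. Averaging over $G$ gives $\beta\le\kappa-1$.

Let $G=A_n$ and $\Delta=\prod_{i<j}(x_i-x_j)$. The gradient $\nabla\Delta$ is a covariant of degree $\kappa-1$. Suppose that it is generated by covariants of lower degree. The $A_n$-invariants of degree less than $\kappa$ are symmetric, so $p=\partial_1\Delta$ lies in $I$. For a symmetric polynomial $a$ without constant term, $a(\partial)\Delta$ is alternating of degree less than $\kappa$, hence zero. It follows that $p(\partial)p=0$, which is impossible for a nonzero real form. So $\beta=\kappa-1$, and Theorem~\ref{thm:main} gives the value of $d_s$ for large $s$.

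Finally, let $P$ be a covariant of degree less than $\binom{n-1}2$. Its first component is invariant under even permutations of $x_2,\dots,x_n$, and its degree is too small for an alternating part. So $P$ is $S_n$-equivariant, by Example~\ref{ex:stc}. Take a point $x$ at which $x_1=x_2$ is the only equality of coordinates. Then $P(x)_1=P(x)_2$, whereas $\nabla\Delta(x)$ is a nonzero multiple of $(1,-1,0,\dots,0)$. Hence $\delta\ge\binom{n-1}2$.
\end{proof}

\subsection{Weighted graphs}

\begin{prop}
Let $n\ge5$. Let $S_n$ act on the space $E$ of symmetric $n\times n$ matrices and on $U=\RR^n$. Then $d_s\ge\delta\ge n(n-2)/8$ for all $s>0$.
\end{prop}

\begin{proof}
Let $p,q$ be the integers $\lfloor\frac{n-1}2\rfloor$ and $\lfloor\frac{n+1}2\rfloor$, named so that $p$ is even. They are coprime and at least $2$, and $p+q\le n$. Label two disjoint sets of nodes by $\ZZ_p$ and $\ZZ_q$. For $z\in\CC$, let $A(z)$ be the graph with weight $\operatorname{Re}(ze^{2\pi i(a/p+b/q)})$ between $a\in\ZZ_p$ and $b\in\ZZ_q$, and weight zero elsewhere. Shifting both labels by one multiplies $z$ by a primitive $pq$-th root of unity $\zeta$.

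For a covariant $P$, put $h(z)=\sum_{a\in\ZZ_p}(-1)^aP(A(z))_a$. Equivariance gives $h(\zeta z)=-h(z)$. So every monomial $z^j\bar z^l$ of $h$ has $j-l\equiv pq/2\pmod{pq}$, and $h=0$ if $\deg P<pq/2$.

For generic $z$, the $pq$ weights are distinct and nonzero. An automorphism of $A(z)$ then fixes every edge between $\ZZ_p$ and $\ZZ_q$, hence every labeled node. So the indicator vector of the node $0\in\ZZ_p$ is the value of a covariant at $A(z)$, and $h(z)=1$ for that covariant. Hence $\delta\ge pq/2\ge n(n-2)/8$.
\end{proof}

\subsection{Cyclic shifts and quarter turns}

In this case the loss takes every value from $\lfloor n/2\rfloor$ to $n-1$ as $s$ grows.

\begin{theorem}\label{thm:cyclic}
Let $G=\ZZ_n$ with $n\ge2$, $E=V^X$ and $U=W^Y$, where each of $X$ and $Y$ contains a free orbit. Then $\delta=\lfloor n/2\rfloor$, $\beta=n-1$ and
\[
d_s=\min\Big\{n-1,\ \Big\lceil\frac{n+s}2\Big\rceil-1\Big\}\qquad\text{for all }s>0 .
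\]
\end{theorem}

A sequence in an abelian group is \emph{zero-free} if no nonempty subsequence sums to zero. We use the following result of \citet[Theorems 7 and 8]{sc}. A zero-free sequence of length $b>n/2$ in $\ZZ_n$ has the form $a_1g,\dots,a_bg$. Here $g$ generates $\ZZ_n$, the $a_i$ are positive integers with sum $A<n$, and every integer from $1$ to $A$ is the sum of a subsequence of $(a_i)$.

\begin{proof}
Allowing complex outputs and complex coefficients does not change the three integers, since we can take real parts. Fix a generator $\sigma$ of $G$ and put $\zeta=e^{2\pi i/n}$. Say that a function $p$ has \emph{weight} $a\in\ZZ_n$ if $p(\sigma x)=\zeta^ap(x)$. Choose a basis of the complex linear forms on $E$ that is closed under conjugation and whose members all have a weight. Every power of $\zeta$ is an eigenvalue of $\sigma$ on $U\otimes\CC$. Hence $d_s$ is the least $d$ such that every monomial is a $\gC^s$ combination of monomials of the same weight and of degree at most $d$. The claimed value is the largest integer $b\le n-1$ with $2b<n+s$.

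\emph{Upper bound.} Let $\mu=z_1\cdots z_b$ be a monomial, with repeated factors allowed, such that $b\ge n$ or $2b\ge n+s$. By induction, it is enough to write $\mu$ as a $\gC^s$ combination of monomials of the same weight and lower degree. If a nonconstant divisor of $\mu$ has weight zero, we use it as the coefficient. This always happens when $b\ge n$.

Otherwise the weights of the $z_i$ form a zero-free sequence, and $2b\ge n+s$. Write them as $a_ig$, as above. For each $i$ put
\[
t_i=\lceil(n-A)/a_i\rceil,\qquad r_i=t_ia_i-(n-A)\in\{0,\dots,a_i-1\}.
\]
Let $\nu_i$ be a product of some of the factors of $\mu$ whose numbers $a_l$ sum to $r_i$. Its degree is at most $r_i$. The monomial $\mu_i=\nu_i\bar z_i^{\,t_i}$ has weight $(A-n)g$, which is the weight of $\mu$. Since $A\ge a_i+b-1$,
\[
\deg\mu_i\le(a_i-1)+(n-A)\le n-b<b .
\]
Now
\[
\mu=\sum_{i=1}^bf_i\,\mu_i,\qquad f_i=\frac{(\mu/\nu_i)\,z_i^n\,\bar z_i^{\,n-t_i}}{|z_1|^{2n}+\dots+|z_b|^{2n}} .
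\]
Regard $f_i$ as a function on $E/\bigcap_l\ker z_l$. It is smooth away from $0$, and it is homogeneous of degree $b-\deg\mu_i\ge2b-n\ge s$. By Lemma~\ref{lem:removal}(b), $f_i\in\gC^s$.

\emph{Lower bound.} For $n=2$ we only need $\delta\ge1$, which holds because constants have weight zero. Let $n\ge3$, $1\le b\le n-1$ and $2b<n+s$. The space $E$ contains a stable plane with a complex coordinate $z$ of weight one. On this plane, a polynomial of weight $b$ and degree less than $b$ is a combination of monomials $z^j\bar z^l$ with $j-l=b-n$ and $j+l<b$. So it is a multiple of $\bar z^{\,n-b}$, and it is zero if $2b\le n$. Comparing with $z^b$, we get $\delta\ge b$ when $2b\le n$. In particular, $\delta\ge\lfloor n/2\rfloor$.

Suppose that $2b>n$ and $d_s<b$. Then $z^b/\bar z^{\,n-b}$ extends to a $\gC^s$ function near $0$. It is homogeneous of the integer degree $2b-n\le k$, so it equals its Taylor term of that degree. This is impossible, because $\bar z$ does not divide $z^b$. Hence $d_s\ge b$ in all cases.

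Finally, $\delta\le d_1=\lfloor n/2\rfloor$, and $\beta$ is the value of $d_s$ for large $s$.
\end{proof}

For quarter turns of square images with at least $2\times2$ pixels, the loss is therefore $2$ for $s\le2$ and $3$ for $s>2$. The theorem also shows that the range $s>\beta-1$ in Theorem~\ref{thm:main} cannot be enlarged, since $d_{n-2}=n-2<\beta$ for $n\ge3$.

\subsection{Translations and rotations of images}

The monomial description applies to every compact abelian group. A monomial is needed as a generator exactly when it has no nonconstant invariant divisor. So $\beta$ is the greatest length of a zero-free sequence of input weights whose sum is an output weight.

For translations of periodic $\ell\times\ell$ images we have $G=X=Y=\ZZ_\ell^2$. The longest zero-free sequence in this group has length $2\ell-2$ \citep{olson}.

For $G=\SO_2(\RR)$, let $E=U$ consist of images on finitely many concentric circles, with angular frequencies in $[-\ell,\ell]$ and $\ell\ge2$. Appending the negative of its sum turns a zero-free sequence into a minimal zero-sum sequence, and deleting a term reverses this. The longest minimal zero-sum sequence in $[-\ell,\ell]$ has length $2\ell-1$ \citep[see][]{pt}.

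In both cases, Theorem~\ref{thm:main} shows that the loss is exactly $2\ell-2$ for $s>2\ell-3$.

\section{Application to the Lipschitz constants of invariant networks}

Models of the form~\eqref{eq:dec} are universal, so they can approximate a target that has no exact decomposition. The loss then appears in the size of the coefficients.

Let $G$ be finite, $E=V^X$ and $U=W^Y$, and assume $\delta\ge1$. Let $\mathcal F$ be the set of equivariant maps with $\|F\|_{1,E}\le1$. Recall that this norm is the supremum norm plus the Lipschitz constant. Let $\Lambda(\varepsilon)$ be the infimum of the numbers $\Lambda$ such that, for every $F\in\mathcal F$, there are $G$-invariant ReLU networks $\wh f_j$ with
\[
\sup_{B_1}\Big|F-\sum_j\wh f_jP_j\Big|\le\varepsilon,\qquad\|\wh f_j\|_{1,B_1}\le\Lambda .
\]
The width and depth of the networks are not restricted.

\begin{theorem}\label{thm:relu}
There are $c,C>0$ such that, for all small $\varepsilon>0$,
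\[
c\,\varepsilon^{-\delta}\le\Lambda(\varepsilon)\le C\varepsilon^{-d_1}.
\]
In contrast, every $F\in\mathcal F$ is approximated on $B_1$ within $\varepsilon$ by $\Psi((\wh F_i)_i)$, where the $\wh F_i$ are $\Stab_G(y_i)$-invariant ReLU networks with $\|\wh F_i\|_{1,B_1}\le C$.
\end{theorem}

\begin{proof}
Let $f$ be a Lipschitz function on $B_2$ that is invariant under a subgroup $H$. Cut it off outside $B_1$ and interpolate it linearly on a fine standard triangulation of $E$. The interpolant is continuous and has finitely many linear pieces, so it is a ReLU network \citep{arora}. Now average it over $H$. This gives $H$-invariant networks that converge to $f$ uniformly on $B_1$ and have norm at most $C\|f\|_{1,B_2}$. Applying this to the components of $\Phi(F)$ proves the last assertion.

For the upper bound, convolve $F$ with a smooth radial probability density supported in $B_{\varepsilon/2}$. The result is equivariant and within $\varepsilon/2$ of $F$, and its $\gC^{1+d_1}$ norm is $O(\varepsilon^{-d_1})$. Theorem~\ref{thm:construction} gives invariant coefficients with $\|f_j\|_{1,B_2}\le C\varepsilon^{-d_1}$. We replace them by networks as above.

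For the lower bound, the definition of $\delta$ and homogeneity give unit vectors $v_0\in E_1$ and $\xi\in U$, and a generator $P$, such that
\[
\langle\xi,P(v_0)\rangle>0,\qquad\langle\xi,P_j(v_0)\rangle=0\quad\text{whenever }b_j<\delta .
\]
Let $F_1=\chi P$, where $\chi$ is a smooth radial function supported in $B_2$, with $\chi(v_0)>0$, and so small that $F_1\in\mathcal F$. Put $\kappa=\langle\xi,F_1(v_0)\rangle>0$. For $0<r\le1/3$, the map $F(x)=rF_1(x/r)$ lies in $\mathcal F$.

Take a unit vector $e\in E_0$, and put $x=rv_0$ and $x'=x+2re$. Both points lie in $B_1$. We have $\langle\xi,F(x)-F(x')\rangle=\kappa r$, while $P_j(x)=P_j(x')=r^{b_j}P_j(v_0)$. An approximation with error $\varepsilon$ and norms at most $\Lambda$ therefore gives
\[
\kappa r\le2\varepsilon+\sum_{b_j\ge\delta}|\wh f_j(x)-\wh f_j(x')|\,r^{b_j}|P_j(v_0)|\le2\varepsilon+C\Lambda r^{1+\delta}.
\]
Taking $r=4\varepsilon/\kappa$ gives $\Lambda\ge c\,\varepsilon^{-\delta}$.
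\end{proof}

\begin{corollary}
For $S_n$-equivariant maps $V^n\to W^n$ with $n\ge2$, we have $\Lambda(\varepsilon)\asymp\varepsilon^{-(n-1)}$. In the setting of Theorem~\ref{thm:cyclic}, we have $\Lambda(\varepsilon)\asymp\varepsilon^{-\lfloor n/2\rfloor}$.
\end{corollary}

\begin{proof}
In both cases $\delta=d_1$, by Proposition~\ref{prop:sets} and Theorem~\ref{thm:cyclic}.
\end{proof}

The lower bound in Theorem~\ref{thm:relu} still holds if the $P_j$ are replaced by any fixed finite family of smooth equivariant maps, because these are smooth combinations of the $P_j$.

\section{Conclusion}

The stabilizers in the decomposition of \citet{stc} cannot be enlarged without losing smoothness. We have determined the loss for every compact Lie group acting with a nonzero fixed vector. It is the integer $d_s$, which depends only on the polynomial equivariant maps and equals their generation degree at high regularity. For sets and cyclic shifts we computed it at every regularity, together with the resulting growth of Lipschitz constants.

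Two quantities remain undetermined. For graphs we give only a lower bound on the numerical value of $d_s$. For actions with $\delta<d_1$, the two exponents in Theorem~\ref{thm:relu} do not match.

\begin{thebibliography}{99}

\bibitem[Arora et~al.(2018)]{arora}
R.~Arora, A.~Basu, P.~Mianjy, and A.~Mukherjee. Understanding deep neural networks with rectified linear units. \emph{ICLR}, 2018.

\bibitem[Barban\c{c}on(2008)]{barbancon}
G.~Barban\c{c}on. A Chevalley's theorem in class $C^r$. arXiv:0808.3513, 2008.

\bibitem[Blum-Smith and Derksen(2025)]{bsd}
B.~Blum-Smith and H.~Derksen. Generic orbits, normal bases, and generation degree for fields of rational invariants. arXiv:2506.05650, 2025.

\bibitem[Blum-Smith and Villar(2023)]{bsv}
B.~Blum-Smith and S.~Villar. Machine learning and invariant theory. \emph{Notices Amer. Math. Soc.}, 70, 2023. arXiv:2209.14991.

\bibitem[Bredon(1972)]{bredon}
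G.~E. Bredon. \emph{Introduction to Compact Transformation Groups}. Academic Press, 1972.

\bibitem[Brenner(2006)]{brenner}
H.~Brenner. Continuous solutions to algebraic forcing equations. Preprint, 2006.

\bibitem[Fefferman and Koll\'ar(2013)]{fk}
C.~Fefferman and J.~Koll\'ar. Continuous solutions of linear equations. In \emph{From Fourier Analysis and Number Theory to Radon Transforms and Geometry}. Springer, 2013.

\bibitem[Fefferman and Luli(2014)]{fl}
C.~Fefferman and G.~K. Luli. The Brenner--Hochster--Koll\'ar and Whitney problems for vector-valued functions and jets. \emph{Rev. Mat. Iberoam.}, 30, 2014.

\bibitem[Kane(2001)]{kane}
R.~Kane. \emph{Reflection Groups and Invariant Theory}. Springer, 2001.

\bibitem[Man(1994)]{man}
C.-S. Man. Remarks on the continuity of the scalar coefficients in the representation $H(A)=\alpha I+\beta A+\gamma A^2$ for isotropic tensor functions. \emph{J. Elasticity}, 34:229--238, 1994.

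\bibitem[Olson(1969)]{olson}
J.~E. Olson. A combinatorial problem on finite abelian groups, II. \emph{J. Number Theory}, 1, 1969.

\bibitem[Plagne and Tringali(2015)]{pt}
A.~Plagne and S.~Tringali. The Davenport constant of a box. \emph{Acta Arith.}, 171, 2015.

\bibitem[Po\'enaru(1976)]{poenaru}
V.~Po\'enaru. \emph{Singularit\'es $C^\infty$ en pr\'esence de sym\'etrie}. Lecture Notes in Mathematics 510. Springer, 1976.

\bibitem[Rainer(2007)]{rainer}
A.~Rainer. Invariant functions in Denjoy--Carleman classes. arXiv:0711.3163, 2007.

\bibitem[Rumberger(1998)]{rumberger}
M.~Rumberger. Finitely differentiable invariants. \emph{Math. Z.}, 229, 1998.

\bibitem[Sannai et~al.(2024)]{stc}
A.~Sannai, Y.~Takai, and M.~Cordonnier. Decomposition of equivariant maps via invariant maps: Application to universal approximation under symmetry. \emph{Transactions on Machine Learning Research}, 2024. arXiv:2409.16922.

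\bibitem[Savchev and Chen(2007)]{sc}
S.~Savchev and F.~Chen. Long zero-free sequences in finite cyclic groups. \emph{Discrete Math.}, 307, 2007. arXiv:math/0602568.

\bibitem[Scheidler(1996)]{scheidler}
M.~Scheidler. Smoothness of the scalar coefficients in representations of isotropic tensor-valued functions. \emph{Math. Mech. Solids}, 1:73--93, 1996.

\bibitem[Schwarz(1975)]{schwarz}
G.~W. Schwarz. Smooth functions invariant under the action of a compact Lie group. \emph{Topology}, 14:63--68, 1975.

\bibitem[Serrin(1959)]{serrin}
J.~Serrin. The derivation of stress-deformation relations for a Stokesian fluid. \emph{J. Math. Mech.}, 8, 1959.

\bibitem[Siegel et~al.(2026)]{siegel}
J.~W. Siegel, S.~Hordan, H.~Lawrence, A.~Syed, and N.~Dym. Quantitative approximation rates for group equivariant learning. arXiv:2602.20370, 2026.

\bibitem[Villar et~al.(2021)]{villar}
S.~Villar, D.~W. Hogg, K.~Storey-Fisher, W.~Yao, and B.~Blum-Smith. Scalars are universal: Equivariant machine learning, structured like classical physics. \emph{NeurIPS}, 2021.

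\bibitem[Weyl(1939)]{weyl}
H.~Weyl. \emph{The Classical Groups}. Princeton University Press, 1939.

\bibitem[Whitney(1934)]{whitney}
H.~Whitney. Analytic extensions of differentiable functions defined in closed sets. \emph{Trans. Amer. Math. Soc.}, 36:63--89, 1934.

\bibitem[Yarotsky(2022)]{yarotsky}
D.~Yarotsky. Universal approximations of invariant maps by neural networks. \emph{Constr. Approx.}, 55, 2022. arXiv:1804.10306.

\end{thebibliography}

\appendix

\section{H\"older classes}\label{app:holder}

We use the following standard facts. The class $\gC^s$ contains $\gC^\alpha$ for $\alpha\ge s$. It is closed under products, under reciprocals of nonvanishing functions, and under composition with smooth maps on either side. On balls, multiplication by a fixed $\gC^s$ function and precomposition with a fixed smooth map are bounded operators. If $T_p$ is the Taylor polynomial of $F$ at $p$ of degree $\lceil\alpha\rceil-1$, then
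\[
|D^i(F-T_p)(x)|\le C[F]_{\alpha,E}\,|x-p|^{\alpha-i}\qquad(i<\alpha).
\]

\begin{lemma}\label{lem:removal}
Let $B$ be a ball about $0$.
\begin{enumerate}
\item[(a)] Let $E'$ be a proper linear subspace, and let $f$ be $C^k$ on $B\setminus E'$. Suppose that each $D^if$ with $i\le k$ is bounded and $(s-k)$-H\"older on this set. Then $f$ extends to a $\gC^s$ function on $B$ with the same bounds.
\item[(b)] Let $f$ be $C^{k+1}$ away from $0$, with $|D^if(x)|\le C|x|^{s-i}$ on $B\setminus\{0\}$ for $i\le k+1$. Then $f$, extended by $f(0)=0$, is of class $\gC^s$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Each $D^if$ extends to a H\"older map $g_i$ on $B$. For $i<k$, the identity
\[
g_i(x')-g_i(x)=\int_0^1g_{i+1}\big(x+t(x'-x)\big)(x'-x)\,dt
\]
holds for segments that meet $E'$ in at most one point. By continuity it holds for all segments. Hence $Dg_i=g_{i+1}$.

(b) Take $x,x'\neq0$ near $0$ with $|x'|\le|x|$, and put $h=|x-x'|$. Let $i\le k$. If $h<|x|/2$, the mean value theorem gives $|D^if(x)-D^if(x')|\le C|x|^{s-i-1}h\le Ch^{s-k}$. Otherwise, both $|D^if(x)|$ and $|D^if(x')|$ are at most $Ch^{s-i}\le Ch^{s-k}$. Now apply (a) with $E'=0$.
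\end{proof}

\end{document}
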